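\documentclass[10pt]{article}

\usepackage{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\mat}{mat}
\DeclareMathOperator{\diag}{diag}

\title{Exactness of the Completely Positive Lifting of \\ Linear Neural Networks via Sums of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Prakhya and Yurtsever: squared-loss training of a deep linear neural network has the same optimal value as an explicit program over a generalized completely positive cone.
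The original proof passes through a chain of nonconvex reformulations and then invokes a general lifting theorem.
We work directly with the rank-one terms of a feasible point.
The objective is a sum of squared residuals, one for each term, and a second sum of squares, which vanishes, leads to the required rank bound.
The deepest result used is the spectral theorem for symmetric matrices.
\end{abstract}

\section{Introduction}

Given inputs $X \in \mathbb{R}^{d_0 \times n}$ and targets $Y \in \mathbb{R}^{d_N \times n}$, a linear neural network with layers $W_k \in \mathbb{R}^{d_k \times d_{k-1}}$ is trained by solving
\begin{equation} \label{eqn:network}
    \min_{W_1,\dots,W_N} ~ L(W_N \cdots W_1),
    \qquad \text{where} \quad
    L(M) := \frac{1}{2n} \|MX - Y\|_F^2 .
\end{equation}
Let $r := \min_{0 \le k \le N} d_k$ be the smallest width.

\citet{prakhya2026exact} showed that this nonconvex problem has the same optimal value as a convex conic program whose size depends only on $d_0$ and $d_N$.
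After removing the depth, they rewrite \eqref{eqn:network} as a rank-constrained semidefinite program, then as a program with a complementarity constraint, and then as a vectorized quadratically constrained quadratic program.
They check that the last of these has no strictly feasible point and has a copositive objective.
Exactness is then imported from Theorem~4 of \citet{bai2016conic}.

The contribution of this paper is a proof of the same statement, for all data, depths and widths, that needs neither these three intermediate programs nor a lifting theorem.
It rests on two observations about a decomposition of a feasible point into rank-one terms.
First, once the constant $\|Y\|_F^2$ is distributed over the terms, the objective is a sum of squared residuals.
Terms with zero leading coordinate, which general theorems handle through a hypothesis on recession directions, can therefore simply be dropped.
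Second, all we need from the other terms is a rank bound, and this follows from one vanishing sum of squares and one trace estimate.

\subsection{Related Work}

Problem~\eqref{eqn:network} is a parameterization of reduced-rank regression, which is solved by a truncated singular value decomposition \citep{eckart1936approximation,izenman1975reduced}.
Our proof of the main theorem does not use this solution.
Exact convex formulations are also known for two-layer ReLU networks, through activation patterns \citep{pilanci2020neural} and through completely positive lifting \citep{prakhya2025convex}.

Analyzing a completely positive program one rank-one term at a time is the method of \citet{burer2009copositive}.
He showed that a linear equation, imposed together with its lifted square, holds in homogeneous form on every term.
\citet{bai2016conic} extended this method to conic quadratically constrained problems with possibly unbounded feasible sets, including rank-constrained semidefinite programs.
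\citet{arima2013quadratically} and \citet{kim2020geometrical} homogenize the objective, collect the linear equations into one squared residual, and impose nonnegative quadratic constraints in sequence.
The latter paper derives exactness from the facial structure of the cone and a general convexification theorem.

The description of rank by semidefinite complementarity, on which the lifted program is built, appears in \citet{ding2014first}; see also \citet{shen2018penalty}.
Our trace estimate is a homogeneous variant of the counting argument behind that description.

The closest work is \citet{prakhya2026exact}, which contains the only earlier proof of the theorem that we know of.
The theorem, the program, and the feasible point used in our upper bound are theirs.
The decomposition and the squared residual come from the papers above.
What we add is a direct argument that combines these devices without the general theory around them, and the observation in Corollary~\ref{cor:redundant} that one constraint can be deleted.

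\subsection{Notation}

The cone of symmetric positive semidefinite $d \times d$ matrices is $\mathbb{S}_+^d$, and $A \succeq 0$ means that $A$ belongs to it.
The map $\vect$ stacks the columns of a matrix, $\mat$ undoes this for $d \times d$ matrices, and $\diag$ extracts the diagonal as a vector.
Inner products are Euclidean or Frobenius.
The symbols $\otimes$ and $\circ$ stand for the Kronecker and entrywise products, and $X^+$ is the Moore--Penrose pseudoinverse.

\section{Exact Convex Reformulation}

We begin with the cone and the statement.

\begin{definition}
For a closed convex cone $\mathbb{K} \subset \mathbb{R}^p$, the \emph{$\mathbb{K}$-completely-positive cone} is
$\mathcal{CP}_{\mathbb{K}} := \operatorname{conv}\{\omega\omega^\top : \omega \in \mathbb{K}\}$.
We call its generators $\omega\omega^\top$ \emph{atoms}.
\end{definition}

\begin{theorem}[Prakhya and Yurtsever] \label{thm:main}
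Set $d := d_N + d_0$ and
\begin{equation*}
    P_u := \begin{bmatrix} I_{d_N} \\ 0 \end{bmatrix} \in \mathbb{R}^{d \times d_N}, \qquad
    P_v := \begin{bmatrix} 0 \\ I_{d_0} \end{bmatrix} \in \mathbb{R}^{d \times d_0}, \qquad
    \widehat{\mathbb{K}} := \mathbb{R}_+ \times \vect(\mathbb{S}_+^d) \times \vect(\mathbb{S}_+^d) \times \vect(\mathbb{S}_+^d).
\end{equation*}
The optimal value of \eqref{eqn:network} equals that of the convex program
\begin{subequations} \label{eqn:cp}
\begin{align}
    \min_{z_i, Z_{ij}} \quad
    & \frac{1}{2n} \Big( \langle P_v X X^\top P_v^\top \otimes P_u P_u^\top, Z_{11} \rangle - 2 \langle \vect(P_u Y X^\top P_v^\top), z_1 \rangle + \|Y\|_F^2 \Big) \notag \\
    \mathrm{s.t.} \quad
    & \tr(\mat(z_2)) = r, \label{eqn:cp-a} \\
    & \langle \vect(I_d)\vect(I_d)^\top, Z_{22} \rangle = r^2, \label{eqn:cp-b} \\
    & z_2 + z_3 = \vect(I_d), \label{eqn:cp-c} \\
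    & \diag(Z_{22} + Z_{23} + Z_{32} + Z_{33}) = \vect(I_d), \label{eqn:cp-d} \\
    & \tr(\mat(z_1)) - \tr(Z_{12}) = 0, \label{eqn:cp-e} \\
    & \mathcal{Z} := \begin{bmatrix}
        1 & z_1^\top & z_2^\top & z_3^\top \\
        z_1 & Z_{11} & Z_{12} & Z_{13} \\
        z_2 & Z_{21} & Z_{22} & Z_{23} \\
        z_3 & Z_{31} & Z_{32} & Z_{33}
    \end{bmatrix} \in \mathcal{CP}_{\widehat{\mathbb{K}}}. \label{eqn:cp-f}
\end{align}
\end{subequations}
\end{theorem}

\begin{remark}[Removing the depth] \label{rem:depth}
As is well known, the products $W_N \cdots W_1$ are exactly the $d_N \times d_0$ matrices of rank at most $r$.
Each product factors through every $\mathbb{R}^{d_k}$, so its rank is at most $r$.
Conversely, a matrix of rank at most $r$ has the form $M = UV^\top$, where $U$ and $V$ have $r$ columns.
For $N \ge 2$, pad $V^\top, I_r, \dots, I_r, U$ with zeros to the sizes of $W_1, \dots, W_N$; for $N = 1$, take $W_1 = M$.
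The optimal value of \eqref{eqn:network} is therefore $L^\star := \inf\{L(M) : \rank M \le r\}$.
\end{remark}

The proof has two steps.
We first substitute a sum of atoms into \eqref{eqn:cp}, and then bound the optimal value by $L^\star$ from both sides.

\subsection{Atomic Reformulation}

Because $\widehat{\mathbb{K}}$ is a cone, convex weights can be absorbed into the atoms.
The matrices allowed by \eqref{eqn:cp-f} are thus exactly the finite sums
\begin{equation} \label{eqn:atoms}
    \mathcal{Z} = \sum_j \omega_j \omega_j^\top, \qquad
    \omega_j = (t_j, \vect A_j, \vect B_j, \vect C_j), \qquad
    \sum_j t_j^2 = 1,
\end{equation}
with $t_j \ge 0$ and $A_j, B_j, C_j \in \mathbb{S}_+^d$.
Their blocks are $z_1 = \sum_j t_j \vect(A_j)$, $Z_{12} = \sum_j \vect(A_j)\vect(B_j)^\top$, and so on.
Constraints \eqref{eqn:cp-a}--\eqref{eqn:cp-e} become, in order,
\begin{subequations} \label{eqn:atomic}
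\begin{gather}
    \sum_j t_j \tr B_j = r, \qquad \sum_j (\tr B_j)^2 = r^2, \label{eqn:atomic-trace} \\
    \sum_j t_j (B_j + C_j) = I_d, \qquad \sum_j (B_j + C_j) \circ (B_j + C_j) = I_d, \label{eqn:atomic-sum} \\
    \sum_j \langle A_j,\, t_j I_d - B_j \rangle = 0. \label{eqn:atomic-comp}
\end{gather}
\end{subequations}

Put $M_j := P_u^\top A_j P_v$.
By the rule $(G \otimes H)\vect(A) = \vect(HAG^\top)$, the first term in the parentheses of the objective is $\sum_j \|M_j X\|_F^2$.
The second is $-2\sum_j t_j \langle Y, M_j X \rangle$, and the third equals $\sum_j t_j^2 \|Y\|_F^2$.
Hence the objective is
\begin{equation} \label{eqn:objective}
    F(\mathcal{Z}) = \frac{1}{2n} \sum_j \|M_j X - t_j Y\|_F^2 .
\end{equation}

\subsection{Equality of the Optimal Values}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
($\le$)
Let $M = UV^\top$, where $U$ and $V$ have $r$ columns, and set $R := \left[\begin{smallmatrix} U \\ V \end{smallmatrix}\right]$.
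Let $B$ project orthogonally onto an $r$-dimensional subspace of $\mathbb{R}^d$ that contains the columns of $R$.
The single atom given by $(t, A, B, C) = (1, RR^\top, B, I_d - B)$ satisfies \eqref{eqn:atomic}, since $\tr B = r$, $B + C = I_d$ and $(I_d - B)R = 0$.
As $P_u^\top RR^\top P_v = M$, its objective value is $L(M)$.
So the optimal value of \eqref{eqn:cp} is at most $L^\star$.

($\ge$)
Let $\mathcal{Z}$ be feasible, written as in \eqref{eqn:atoms}.
In \eqref{eqn:atomic-sum}, take the trace of the first equation and add up the entries of the second to get $\sum_j t_j \tr(B_j + C_j) = \sum_j \|B_j + C_j\|_F^2 = d$.
With \eqref{eqn:atomic-trace} and $\sum_j t_j^2 = 1$, expanding the squares gives
\begin{equation} \label{eqn:sos}
    \sum_j (\tr B_j - r t_j)^2 + \sum_j \|B_j + C_j - t_j I_d\|_F^2
    = (r^2 - 2r^2 + r^2) + (d - 2d + d) = 0 .
\end{equation}
Thus $\tr B_j = r t_j$ and $t_j I_d - B_j = C_j \succeq 0$ for every $j$.

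Let $\rho_j := \rank A_j$, and write $A_j = \sum_{i=1}^{\rho_j} \lambda_{ji} u_{ji} u_{ji}^\top$ with $\lambda_{ji} > 0$ and $u_{j1}, \dots, u_{j\rho_j}$ orthonormal.
Then \eqref{eqn:atomic-comp} says that the nonnegative numbers $\lambda_{ji}\, u_{ji}^\top (t_j I_d - B_j) u_{ji}$ add up to zero.
Hence $u_{ji}^\top B_j u_{ji} = t_j$ for all $j$ and $i$, and $B_j \succeq 0$ gives
\begin{equation} \label{eqn:rank}
    t_j \rho_j = \sum_{i=1}^{\rho_j} u_{ji}^\top B_j u_{ji} \le \tr B_j .
\end{equation}
Since $\tr B_j = r t_j$, we have $\rank M_j \le \rho_j \le r$ whenever $t_j > 0$.
Dropping the other terms from \eqref{eqn:objective}, we obtain
\begin{equation} \label{eqn:lower}
    F(\mathcal{Z}) \ge \sum_{j :\, t_j > 0} t_j^2 \, L(M_j / t_j) \ge \sum_{j :\, t_j > 0} t_j^2 \, L^\star = L^\star .
\end{equation}
So the optimal value of \eqref{eqn:cp} is at least $L^\star$.
\end{proof}

\subsection{Recovery and Redundancy}

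The theorem is now proved, and we record two by-products.
The first is the recovery statement in Remark~1 of \citet{prakhya2026exact}.
Call $M$ an \emph{optimal predictor} if $\rank M \le r$ and $L(M) = L^\star$.

\begin{corollary}[Recovery]
Both \eqref{eqn:network} and \eqref{eqn:cp} attain their optimal value.
If $\mathcal{Z}$ is optimal for \eqref{eqn:cp}, then $P_u^\top \mat(z_1) P_v$ is a convex combination of optimal predictors.
In particular, it is the optimal predictor when there is only one.
\end{corollary}

\begin{proof}
The set $\{MX : \rank M \le r\} = \{H : \rank H \le r,\ H = HX^+X\}$ is nonempty and closed, so it contains a point nearest to $Y$.
An optimal predictor therefore exists.
Remark~\ref{rem:depth} turns it into an optimal network, and part ($\le$) above into an optimal atom.
If $\mathcal{Z}$ is optimal, equality holds throughout \eqref{eqn:lower}, so $M_j/t_j$ is an optimal predictor whenever $t_j > 0$.
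Finally, $P_u^\top \mat(z_1) P_v = \sum_j t_j M_j = \sum_{j :\, t_j > 0} t_j^2 (M_j/t_j)$.
\end{proof}

The second by-product uses the theorem of \citet{eckart1936approximation}: if a matrix has singular values $\sigma_1 \ge \sigma_2 \ge \cdots$, continued by zeros, then its singular value decomposition truncated after $s$ terms is a best Frobenius approximation of rank at most $s$, with squared error $\sum_{i > s} \sigma_i^2$.

\begin{corollary}[A redundant constraint] \label{cor:redundant}
Theorem~\ref{thm:main} remains true if either one of \eqref{eqn:cp-a} and \eqref{eqn:cp-b} is deleted.
\end{corollary}

\begin{proof}
Only the lower bound needs attention.
The second sum in \eqref{eqn:sos} still vanishes, so \eqref{eqn:rank} still holds.
Therefore
\begin{equation*}
    \sum_j t_j^2 \rho_j \le \sum_j t_j \tr B_j \le r,
\end{equation*}
where the last step uses either \eqref{eqn:cp-a}, or \eqref{eqn:cp-b} and the Cauchy--Schwarz inequality.

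Let $\sigma_i$ be the singular values of $Y_0 := YX^+X$.
We have $\|MX - Y\|_F^2 = \|MX - Y_0\|_F^2 + \|Y - Y_0\|_F^2$, and every truncated singular value decomposition $H$ of $Y_0$ satisfies $H = (HX^+)X$.
Hence, for every integer $s \ge 0$,
\begin{equation*}
    \phi(s) := \min_{\rank M \le s} L(M) = \frac{1}{2n} \Big( \|Y - Y_0\|_F^2 + \sum_{i > s} \sigma_i^2 \Big).
\end{equation*}
The piecewise linear extension of $\phi$ to $[0,\infty)$ is nonincreasing, and it is convex because the $\sigma_i$ are nonincreasing.
By \eqref{eqn:objective} and Jensen's inequality,
$F(\mathcal{Z}) \ge \sum_j t_j^2 \phi(\rho_j) \ge \phi\big(\sum_j t_j^2 \rho_j\big) \ge \phi(r) = L^\star$.
\end{proof}

\section{Conclusion}

The exactness of the completely positive lifting of linear neural network training can be read directly from the atoms of the cone.
Every network gives a feasible atom with the same loss.
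Conversely, the objective at any feasible point is at least a weighted average of losses of networks with the prescribed widths.
The argument also yields the recovery statement, and it shows that one of the two trace constraints is enough for exactness.

\end{document}
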